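# A short proof of Pontryagin's principle for relaxed control problems in $L^p$-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation by generalized Young measures of a boundary control problem for a semilinear parabolic equation, with controls in $L^p$ and a convex state constraint set with nonempty interior. Under Arada's growth and differentiability assumptions, we give a short proof of the Pontryagin principle for this problem, with a sign corrected in the regularity condition. The only result on parabolic equations that we quote is the solvability of the linear Robin problem in $C(\overline Q)$, with its estimate. The same result yields existence and stability of relaxed solutions when the cost is coercive.

**Mathematics Subject Classification.** 49K20, 49J20, 49J45.

**Keywords and phrases:** relaxed controls, state constraints, Pontryagin's principle, implicit function theorem.

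## 1. Introduction

The subject of this paper is the relaxation of the problem

$$(P)\qquad \inf\ J(y,v)=\int_Q F(\cdot,y)+\int_\Sigma G(\cdot,y,v)+\int_\Omega L(\cdot,y(T)),$$

under the constraints

$$\partial_t y+Ay+\Phi(\cdot,y)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+\Psi(\cdot,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_o,\tag{1.1}$$

$$g(y)\in Z,\qquad v\in V_{ad}=\{v\in L^p(\Sigma)\mid v(s,t)\in K_V(s,t)\text{ a.e.}\}.$$

Here $\Omega\subset\mathbb R^N$ has boundary $\Gamma$, $Q=\Omega\times]0,T[$, $\Sigma=\Gamma\times]0,T[$, and $y_o\in C(\overline\Omega)$. The set $Z\subset C(\overline Q)$ is closed and convex and has interior points. The multimapping $K_V$ is measurable, and its values are nonempty closed subsets of $\mathbb R$.

Without convexity in $v$, minimizing sequences may oscillate or concentrate. For compact control sets the classical remedy is the use of Young measures [14]. For controls in $L^p$, Roubíček [12] built convex compactifications which record both effects. Arada [2] applied them to $(P)$ and proved a Pontryagin principle for the relaxed problem $(RP)$ ([2], Th. 8.4). For unrelaxed problems, see [5, 10].

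The proof in [2], the only one we know in this setting, first develops a global theory of the relaxed state equation. Solutions are constructed as limits of nets, by means of Hölder estimates. They are then shown to depend continuously on the control, and finally they are differentiated by another compactness argument ([2], Lems. 6.1–6.3, Ths. 6.4, 7.1 and 8.3).

We show that this whole chain can be omitted. Hölder's inequality holds for every relaxed control, and it makes the relaxed nonlinearity a $C^1$ mapping from $C(\overline Q)$ into $L^\gamma(\Sigma)$. Along a segment of relaxed controls, the state equation then becomes a $C^1$ equation whose derivative in the state, at the optimum, is the identity. One application of the implicit function theorem gives both the perturbed states and their expansion.

The paper proceeds as follows.

- *The relaxed problem.* Sections 2–5 contain the setting and three elementary lemmas.
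- *Relaxation results.* Section 6 proves existence and stability of relaxed solutions for coercive costs, without Hölder estimates. It is not used in the proof of the Pontryagin principle.
- *Optimality conditions.* Section 7 constructs the adjoint state and proves the main result, Theorem 7.2. Coercivity serves there only to show that the pointwise infimum of the Hamiltonian is attained.
- *Two corrections.* The regularity condition of [2] has a sign misprint, and its coercivity assumption contains an undefined exponent, which matters only for existence. Section 8 justifies our versions by counterexamples.

Our tools are classical. Combining an implicit function theorem with convex separation is the scheme behind the extremal principle of Ioffe and Tikhomirov [7]. Related multiplier rules for state constraints are in [1, 4]. The existence of the adjoint state is due to Raymond [9]; we prove it by Stampacchia's duality [13] and a test function of Boccardo–Gallouët type [3]. The convexity of the set of relaxed controls and the $L^\gamma$-regularity of the relaxed nonlinearity are due to Roubíček [12]. The last step of the main proof is a case of Rockafellar's interchange rule [11]. Lemma 6.1 uses the fact, familiar from Moser's work [8], that the square of a solution is a subsolution. Our contribution is the shorter route to Arada's results.

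## 2. Notation and assumptions

We fix finite exponents $p>0$, $q>\frac N2+1$ and $\gamma>N+1$, where $N\ge2$. A prime on an exponent denotes its conjugate. The domain $\Omega$ is bounded and of class $C^2$. The operator $Ay=-\sum D_i(a_{ij}D_jy)$ has symmetric, uniformly elliptic coefficients in $C^1(\overline\Omega)$, and we write $\mathbf a(\xi,\xi')=\sum a_{ij}\xi_i\xi'_j$.

We set $X=C(\overline Q)$, with norm $\|\cdot\|_\infty$ and dual $M(\overline Q)$, and

$$W(0,T)=\{y\in L^2(0,T;H^1(\Omega))\mid \partial_ty\in L^2(0,T;H^1(\Omega)')\}.$$

The assumptions are those of [2]. The functions $\Phi,\Psi,F,G,L$ are Carathéodory functions, of class $C^1$ in $y$. Below, $\eta,\ell:\mathbb R^+\to\mathbb R^+$ are nondecreasing, $\ell$ is continuous, and $\ell(0)=0$. We may take $C_o\le0$.

**A1** - For some $\Phi_1\in L^q(Q)$: $\ |\Phi(\cdot,0)|\le\Phi_1$ and $C_o\le\Phi'_y(\cdot,y)\le\Phi_1\eta(|y|)$.

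**A2** - For some $\Psi_1\in L^\gamma(\Sigma)$:

$$|\Psi(\cdot,0,w)|\le\Psi_1+C|w|^{p/\gamma},\qquad C_o\le\Psi'_y(\cdot,y,w)\le(\Psi_1+C|w|^{p/\gamma})\,\eta(|y|),$$

$$|\Psi'_y(\cdot,y_1,w)-\Psi'_y(\cdot,y_2,w)|\le(\Psi_1+C|w|^{p/\gamma})\,\ell(|y_1-y_2|).$$

**A3** - For some $F_1\in L^1(Q)$: $\ |F(\cdot,y)|+|F'_y(\cdot,y)|\le F_1\eta(|y|)$.

**A4** - For some $G_1\in L^1(\Sigma)$:

$$|G(\cdot,y,w)|+|G'_y(\cdot,y,w)|\le(G_1+C|w|^p)\,\eta(|y|),$$

$$|G'_y(\cdot,y_1,w)-G'_y(\cdot,y_2,w)|\le(G_1+C|w|^p)\,\ell(|y_1-y_2|).$$

**A5** - For some $L_1\in L^1(\Omega)$: $\ |L(\cdot,y)|+|L'_y(\cdot,y)|\le L_1\eta(|y|)$.

**A6** - $g\in C^1(X;X)$.

**A7** - $(P)$ has an admissible pair and a finite infimum.

**A8** - For some $C_1>0$ and $j\ge1$:

$$F(\cdot,y)\ge-C_1|y|^j,\qquad G(\cdot,y,w)\ge C_1(|w|^p-|y|^j),\qquad L(\cdot,y)\ge-C_1|y|^j.$$

By the conditions involving $\ell$, the difference quotients defining $\Psi'_y$ and $G'_y$ converge locally uniformly in $(y,w)$. These derivatives are therefore Carathéodory functions too.

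## 3. Linear equation

Let $a\in L^q(Q)$ and $b\in L^\gamma(\Sigma)$ satisfy $a,b\ge C_o$, and consider

$$\partial_ty+Ay+ay=\phi\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+by=f\ \text{ on }\Sigma,\qquad y(0)=u_o.\tag{3.1}$$

Set $B(y,z)=\int_Q(\mathbf a(\nabla y,\nabla z)+ayz)+\int_\Sigma byz$. By a *solution* of (3.1) we mean a function $y\in X\cap L^2(0,T;H^1(\Omega))$ such that

$$-\int_Qy\,\partial_tz+B(y,z)=\int_Q\phi z+\int_\Sigma fz+\int_\Omega u_oz(0)$$

for all $z\in C^1(\overline Q)$ with $z(T)=0$. Semilinear equations are understood in the same way.

**Proposition 3.1** (Raymond and Zidani [10], Prop. 3.3). *For every $(\phi,f,u_o)\in L^q(Q)\times L^\gamma(\Sigma)\times C(\overline\Omega)$, equation (3.1) has exactly one solution $y=S_{a,b}(\phi,f,u_o)$. It belongs to $W(0,T)$, and*

$$\|y\|_\infty\le C_*\big(\|\phi\|_{q,Q}+\|f\|_{\gamma,\Sigma}+\|u_o\|_{C(\overline\Omega)}\big),\tag{3.2}$$

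*where $C_*$ is independent of the data and of $a,b\ge C_o$.*

We use the usual calculus in $W(0,T)$. The equation may be tested with any element of $L^2(0,T;H^1(\Omega))$. If $u_1,\dots,u_n\in W(0,T)\cap X$, and $\Theta\in C^1(\mathbb R^n)$ has a locally Lipschitz gradient, mollification in time gives

$$\frac d{dt}\int_\Omega\Theta(u)=\sum_i\langle\partial_tu_i,\partial_i\Theta(u)\rangle.\tag{3.3}$$

## 4. Convex compactification of $L^p(\Sigma)$

Let $Ca^p(\Sigma)$ be the space of Carathéodory functions $h$ on $\Sigma\times\mathbb R$ such that $|h(\cdot,w)|\le\alpha+c|w|^p$ for some $\alpha\in L^1(\Sigma)$ and $c\ge0$. The norm of $h$ is the infimum of $\|\alpha\|_{1,\Sigma}+c$. We give the dual space its weak-star topology, and define

$$\langle i(v),h\rangle=\int_\Sigma h(\cdot,v),\qquad Y^p=\overline{i(L^p(\Sigma))},\qquad \overline V_{ad}=\overline{i(V_{ad})}.$$

For $\sigma\in Y^p$, the measure $h\bullet\sigma$ on $\overline\Sigma$ is the functional $\chi\mapsto\langle\sigma,\chi h\rangle$ on $C(\overline\Sigma)$. In particular $\int_{\overline\Sigma}h\bullet\sigma=\langle\sigma,h\rangle$. The moment $m(\sigma)=\langle\sigma,|w|^p\rangle$ is nonnegative and continuous on $Y^p$.

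**Lemma 4.1.** *Let $\sigma\in Y^p$ and $1\le r<\infty$. Let $h$ be a Carathéodory function with $|h(\cdot,w)|\le\alpha+c|w|^{p/r}$, where $\alpha\in L^r(\Sigma)$ and $c\ge0$. For every $\chi\in L^{r'}(\Sigma)$, we have $\chi h\in Ca^p(\Sigma)$ and*

$$|\langle\sigma,\chi h\rangle|\le\|\chi\|_{r',\Sigma}\big(\|\alpha\|_{r,\Sigma}+c\,m(\sigma)^{1/r}\big).\tag{4.1}$$

*If $r>1$, then $h\bullet\sigma\in L^r(\Sigma)$, its norm is at most the last factor in (4.1), and*

$$\int_\Sigma\chi\,(h\bullet\sigma)=\langle\sigma,\chi h\rangle\qquad\text{for all }\chi\in L^{r'}(\Sigma).\tag{4.2}$$

*If in addition $h\ge C_o$, then $h\bullet\sigma\ge C_o$.*

*Proof.* Young's inequality gives $\chi h\in Ca^p(\Sigma)$. For $\sigma=i(v)$, (4.1) is Hölder's inequality. Both sides are continuous in $\sigma$, so it holds on $Y^p$. The inequality $\langle\sigma,\chi h\rangle\ge C_o\int_\Sigma\chi$, for $\chi\ge0$ and $h\ge C_o$, extends in the same way. The remaining assertions follow from $(L^{r'})^*=L^r$. ∎

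**Lemma 4.2.** *The set $\overline V_{ad}$ is convex.*

*Proof.* Let $v,\hat v\in V_{ad}$ and $\tau\in[0,1]$. Let $\chi_n$ be the indicator of the set where the fractional part of $nt$ is less than $\tau$. Then $\chi_n\to\tau$ weakly-star in $L^\infty(\Sigma)$. The controls $v_n=(1-\chi_n)v+\chi_n\hat v$ belong to $V_{ad}$, and

$$\langle i(v_n),h\rangle=\int_\Sigma\big((1-\chi_n)h(\cdot,v)+\chi_nh(\cdot,\hat v)\big)\longrightarrow\langle(1-\tau)i(v)+\tau i(\hat v),h\rangle.$$

Thus $(1-\tau)i(V_{ad})+\tau i(V_{ad})\subset\overline V_{ad}$, and we take closures. ∎

## 5. Relaxation of $(P)$

For $y\in X$, write $(\Psi\circ y)(s,t,w)=\Psi(s,t,y(s,t),w)$, and likewise for other integrands. By **A2** and **A4**, Lemma 4.1 applies to $\Psi\circ y$ and $\Psi'_y\circ y$ with $r=\gamma$, and to $G\circ y$ and $G'_y\circ y$ with $r=1$. Set

$$\widetilde\Psi(y,\sigma)=(\Psi\circ y)\bullet\sigma,\qquad \widetilde J(y,\sigma)=\int_QF(\cdot,y)+\langle\sigma,G\circ y\rangle+\int_\Omega L(\cdot,y(T)).$$

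Both expressions are affine in $\sigma$. The relaxed state equation is

$$\partial_ty+Ay+\Phi(\cdot,y)=0\ \text{ in }Q,\qquad\frac{\partial y}{\partial n_A}+\widetilde\Psi(y,\sigma)=0\ \text{ on }\Sigma,\qquad y(0)=y_o,\tag{5.1}$$

and the relaxed problem is

$$(RP)\qquad\inf\{\widetilde J(y,\sigma)\mid(y,\sigma)\in X\times\overline V_{ad}\text{ satisfies (5.1) and }g(y)\in Z\}.$$

**Lemma 5.1.** *Assume **A1**–**A5**, and let $\sigma\in Y^p$. The mappings $y\mapsto\Phi(\cdot,y)\in L^q(Q)$, $y\mapsto\widetilde\Psi(y,\sigma)\in L^\gamma(\Sigma)$ and $y\mapsto\widetilde J(y,\sigma)$ are of class $C^1$ on $X$. The derivatives of the first two are the multiplications by $\Phi'_y(\cdot,y)\ge C_o$ and by $(\Psi'_y\circ y)\bullet\sigma\ge C_o$, and*

$$\widetilde J'_y(y,\sigma)z=\int_QF'_y(\cdot,y)z+\langle\sigma,z\,G'_y\circ y\rangle+\int_\Omega L'_y(\cdot,y(T))z(T).$$

*The three mappings and their derivatives stay bounded when $\|y\|_\infty$ and $m(\sigma)$ do.*

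*Proof.* If $\|z\|_\infty\le\delta$, then **A2** gives

$$|\Psi'_y\circ(y+z)-\Psi'_y\circ y|\le\ell(\delta)\,(\Psi_1+C|w|^{p/\gamma}),$$

$$|\Psi\circ(y+z)-\Psi\circ y-z\,\Psi'_y\circ y|\le\delta\,\ell(\delta)\,(\Psi_1+C|w|^{p/\gamma}).$$

By Lemma 4.1 with $r=\gamma$, the second inequality proves the Fréchet differentiability of $\widetilde\Psi(\cdot,\sigma)$, and the first proves the continuity of its derivative. The same argument with **A4** and $r=1$ treats $G$.

By dominated convergence, $y\mapsto\Phi'_y(\cdot,y)$ is continuous from $X$ into $L^q(Q)$. The formula $\Phi(\cdot,y+z)-\Phi(\cdot,y)=z\int_0^1\Phi'_y(\cdot,y+\theta z)\,d\theta$ then treats $\Phi$. The terms $F$ and $L$ are treated likewise in $L^1$. The bounds follow from the growth conditions and Lemma 4.1. ∎

## 6. Relaxation results

The reader interested only in the Pontryagin principle may go directly to Section 7. In this section $S=S_{0,0}$.

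### 6.1. Continuity results

**Lemma 6.1.** *The operator $(\phi,f)\mapsto S(\phi,f,0)$ is compact from $L^q(Q)\times L^\gamma(\Sigma)$ into $X$.*

*Proof.* Let $u=S(\phi,f,0)$, $U=S(2u\phi,2uf,0)$ and $\psi=(u^2-U)^+$. Test the equation of $u$ with $2u\psi$, test that of $U$ with $\psi$, and subtract. The data cancel, and (3.3) gives

$$\frac12\frac d{dt}\int_\Omega\psi^2=-\int_\Omega\big(\mathbf a(\nabla\psi,\nabla\psi)+2\psi\,\mathbf a(\nabla u,\nabla u)\big)\le0.$$

Hence $u^2\le U$. Fix $q_o\in\,]\frac N2+1,q[$ and $\gamma_o\in\,]N+1,\gamma[$. Estimate (3.2) for these exponents and Hölder's inequality give, for some finite $r_1,r_2$,

$$\|u\|_\infty^2\le C\big(\|u\phi\|_{q_o,Q}+\|uf\|_{\gamma_o,\Sigma}\big)\le C\big(\|u\|_{r_1,Q}\|\phi\|_{q,Q}+\|u\|_{r_2,\Sigma}\|f\|_{\gamma,\Sigma}\big).$$

If a sequence of data tends weakly to zero, the solutions tend weakly to zero in $X$, hence boundedly and pointwise on $\overline Q$. The right-hand side then tends to zero by dominated convergence. Since the space of data is reflexive, the operator is compact. ∎

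**Theorem 6.2.** *Assume **A1**, **A2**. For each $\sigma\in Y^p$, equation (5.1) has exactly one solution $y_\sigma$ in $X$. It belongs to $W(0,T)$ and satisfies*

$$\|y_\sigma\|_\infty\le C\big(1+\|\widetilde\Psi(0,\sigma)\|_{\gamma,\Sigma}\big)\le C'\big(1+m(\sigma)^{1/\gamma}\big).\tag{6.1}$$

*The mapping $\sigma\mapsto y_\sigma$ is continuous from $Y^p$ into $X$.*

*Proof.* Equation (5.1) reads $y=\Lambda(y,\sigma):=S(-\Phi(\cdot,y),-\widetilde\Psi(y,\sigma),y_o)$. The mapping $\Lambda(\cdot,\sigma)$ is continuous and compact, by Lemmas 5.1 and 6.1. For $y_1,y_2\in X$, the mean value formula gives $a\in L^q(Q)$ and $b\in L^\gamma(\Sigma)$, both at least $C_o$, with

$$\Phi(\cdot,y_1)-\Phi(\cdot,y_2)=a(y_1-y_2),\qquad\widetilde\Psi(y_1,\sigma)-\widetilde\Psi(y_2,\sigma)=b(y_1-y_2).$$

Uniqueness therefore follows from Proposition 3.1. If $y=\theta\Lambda(y,\sigma)$ with $\theta\in[0,1]$, the choice $(y_1,y_2)=(y,0)$ gives

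$$y=\theta\,S_{\theta a,\theta b}(-\Phi(\cdot,0),-\widetilde\Psi(0,\sigma),y_o),$$

so $y$ satisfies (6.1). By Schaefer's theorem ([6], Th. 11.3), a continuous compact self-map of a Banach space has a fixed point whenever the set of such $y$ is bounded. This proves existence.

Let a net $\sigma_\alpha$ converge to $\sigma$. Eventually $m(\sigma_\alpha)$ is bounded, so by (6.1) and Lemma 6.1 the states $y_\alpha=\Lambda(y_\alpha,\sigma_\alpha)$ lie in a compact subset of $X$. Suppose that $y_\alpha\to y$ along a subnet. Then $\widetilde\Psi(y_\alpha,\sigma_\alpha)-\widetilde\Psi(y,\sigma_\alpha)\to0$ by Lemma 5.1. Also $\widetilde\Psi(y,\sigma_\alpha)\to\widetilde\Psi(y,\sigma)$ weakly and boundedly in $L^\gamma(\Sigma)$, by Lemma 4.1. Lemma 6.1 gives $y=\Lambda(y,\sigma)$, that is, $y=y_\sigma$. ∎

### 6.2. Existence and stability

Let $(P_\delta)$ and $(RP_\delta)$ be the problems obtained on replacing $g(y)\in Z$ by $\operatorname{dist}(g(y),Z)\le\delta$.

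**Theorem 6.3.** *Assume **A1**–**A8**, with $j<\gamma$. Then $(RP_\delta)$ has a solution for each $\delta\ge0$, and*

$$\lim_{\delta\searrow0}\min(RP_\delta)=\lim_{\delta\searrow0}\inf(P_\delta)=\min(RP).$$

*Proof.* The functions $I(\sigma)=\widetilde J(y_\sigma,\sigma)$ and $d(\sigma)=\operatorname{dist}(g(y_\sigma),Z)$ are continuous, by Theorem 6.2 and Lemma 5.1. By **A8** and (6.1),

$$I(\sigma)\ge C_1m(\sigma)-C\big(1+m(\sigma)^{j/\gamma}\big).$$

Thus $m$ is bounded on each sublevel set of $I$ in $\overline V_{ad}$. By (4.1) and the Banach–Alaoglu theorem, these sets are compact. Together with **A7**, this proves existence.

Let $c=\lim_{\delta\searrow0}\min(RP_\delta)\le\min(RP)$. For $\delta>0$, the sets $\{\sigma\in\overline V_{ad}\mid I(\sigma)\le c,\ d(\sigma)\le\delta\}$ are nonempty, compact and nested. A common point is admissible for $(RP)$, so $c=\min(RP)$. Finally, the density of $i(V_{ad})$ gives $\min(RP_\delta)\le\inf(P_\delta)\le\min(RP)$ for $\delta>0$. ∎

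## 7. Optimality conditions

### 7.1. Adjoint equation

Let $a,b$ be as in Section 3, and let $\nu\in M(\overline Q)$. As in [2], a weak solution of

$$-\partial_t\zeta+A\zeta+a\zeta=\nu|_Q,\qquad\frac{\partial\zeta}{\partial n_A}+b\zeta=\nu|_\Sigma,\qquad\zeta(T)=\nu|_{\overline\Omega\times\{T\}}\tag{7.1}$$

is a function $\zeta\in L^1(0,T;W^{1,1}(\Omega))$ such that $a\zeta\in L^1(Q)$, $b\zeta\in L^1(\Sigma)$, and

$$\int_Q\zeta\,\partial_tz+B(\zeta,z)=\langle\nu,z\rangle\qquad\text{for all }z\in C^1(\overline Q)\text{ with }z(0)=0.\tag{7.2}$$

**Lemma 7.1.** *Equation (7.1) has a weak solution $\zeta\in L^{q'}(Q)$, with trace in $L^{\gamma'}(\Sigma)$, such that*

$$\int_Q\phi\zeta+\int_\Sigma f\zeta=\langle\nu,S_{a,b}(\phi,f,0)\rangle\qquad\text{for all }(\phi,f)\in L^q(Q)\times L^\gamma(\Sigma).\tag{7.3}$$

*Proof.* Choose functions $\nu_n\in L^\infty(Q)$, bounded in $L^1(Q)$, which tend to $\nu$ weakly-star in $M(\overline Q)$. Proposition 3.1, with time reversed, gives a solution $\zeta_n\in W(0,T)\cap X$ with source $\nu_n$ and zero boundary and terminal data. Integration by parts in time shows that $(\zeta_n,\nu_n)$ satisfies (7.2) and (7.3).

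By (7.3) and (3.2), $(\zeta_n)$ is bounded in $L^{q'}(Q)$ and its traces are bounded in $L^{\gamma'}(\Sigma)$. In particular, $a\zeta_n$ and $b\zeta_n$ are bounded in $L^1$.

Fix $k\in\,]1,q'[$. The function $\vartheta(\rho)=\int_0^\rho(1+|\xi|)^{-k}d\xi$ is bounded, and its primitive vanishing at $0$ is nonnegative. Testing with $\vartheta(\zeta_n)$ and using (3.3), we obtain

$$\int_Q\frac{|\nabla\zeta_n|^2}{(1+|\zeta_n|)^k}\le C\big(\|\nu_n\|_{1,Q}+\|a\zeta_n\|_{1,Q}+\|b\zeta_n\|_{1,\Sigma}\big)\le C'.$$

Let $r=2q'/(k+q')$, so that $1<r<\min(2,q')$. By Young's inequality,

$$|\nabla\zeta_n|^r\le\frac{|\nabla\zeta_n|^2}{(1+|\zeta_n|)^k}+(1+|\zeta_n|)^{q'}.$$

Hence $(\zeta_n)$ is bounded in $L^r(0,T;W^{1,r}(\Omega))$. A subsequence converges weakly in this space and in $L^{q'}(Q)$, and its traces converge weakly in $L^{\gamma'}(\Sigma)$ to the trace of the limit. The linear identities (7.2) and (7.3) pass to the limit. ∎

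### 7.2. Statement and proof of the necessary conditions

Let $(\bar y,\bar\sigma)$ be admissible for $(RP)$. From now on,

$$a=\Phi'_y(\cdot,\bar y),\qquad b=(\Psi'_y\circ\bar y)\bullet\bar\sigma,\qquad z_\sigma=S_{a,b}\big(0,\ \widetilde\Psi(\bar y,\bar\sigma)-\widetilde\Psi(\bar y,\sigma),\ 0\big).$$

Thus $z_\sigma$ solves the state equation linearized in the direction $\sigma-\bar\sigma$. The pair $(\bar y,\bar\sigma)$ is called *regular* if

$$g(\bar y)+g'(\bar y)z_{\tilde\sigma}\in\operatorname{int}Z\qquad\text{for some }\tilde\sigma\in\overline V_{ad}.\tag{7.4}$$

**Theorem 7.2.** *Assume **A1**–**A6**, and let $(\bar y,\bar\sigma)$ be a solution of $(RP)$. There exist $\bar\lambda\ge0$ and $\bar\mu\in M(\overline Q)$, not both zero, and $\bar\zeta\in L^1(0,T;W^{1,1}(\Omega))$ such that*

$$\langle\bar\mu,z-g(\bar y)\rangle\le0\qquad\text{for all }z\in Z,\tag{7.5}$$

$$\begin{cases}-\partial_t\bar\zeta+A\bar\zeta+a\bar\zeta=-\bar\lambda F'_y(\cdot,\bar y)-[g'(\bar y)^*\bar\mu]|_Q,\\[1mm] \dfrac{\partial\bar\zeta}{\partial n_A}+b\bar\zeta=-\bar\lambda[(G'_y\circ\bar y)\bullet\bar\sigma]|_\Sigma-[g'(\bar y)^*\bar\mu]|_\Sigma,\\[2mm] \bar\zeta(T)=-\bar\lambda L'_y(\cdot,\bar y(T))-\bar\lambda[(G'_y\circ\bar y)\bullet\bar\sigma]|_{\Gamma\times\{T\}}-[g'(\bar y)^*\bar\mu]|_{\overline\Omega\times\{T\}}.\end{cases}\tag{7.6}$$

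*The Hamiltonian $H=\bar\lambda\,G\circ\bar y+\bar\zeta\,\Psi\circ\bar y$ belongs to $Ca^p(\Sigma)$, and*

$$\int_{\overline\Sigma}H\bullet\bar\sigma=\min_{\sigma\in\overline V_{ad}}\int_{\overline\Sigma}H\bullet\sigma=\int_\Sigma\ \inf_{w\in K_V(s,t)}H(s,t,w)\,ds\,dt.\tag{7.7}$$

*If $(\bar y,\bar\sigma)$ is regular, one may take $\bar\lambda=1$. If $\bar\lambda=1$ and **A8** holds, with any $j$, the infimum in (7.7) is attained for almost every $(s,t)$.*

*Proof.* We proceed in four steps.

**Step 1.** *Variations.* Fix $\sigma\in\overline V_{ad}$, and define $\mathcal E:X\times\mathbb R\to X$ by

$$\mathcal E(y,\tau)=y-S_{a,b}\Big(ay-\Phi(\cdot,y),\ \ by-(1-\tau)\widetilde\Psi(y,\bar\sigma)-\tau\widetilde\Psi(y,\sigma),\ \ y_o\Big).$$

For $\tau\in[0,1]$, the control $\sigma_\tau=(1-\tau)\bar\sigma+\tau\sigma$ belongs to $\overline V_{ad}$ by Lemma 4.2, and $\mathcal E(y,\tau)=0$ means exactly that $(y,\sigma_\tau)$ satisfies (5.1). By Lemma 5.1 and (3.2), $\mathcal E$ is of class $C^1$, with

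$$\mathcal E(\bar y,0)=0,\qquad\mathcal E'_y(\bar y,0)=\mathrm{Id},\qquad\mathcal E'_\tau(\bar y,0)=-z_\sigma.$$

For small $\tau\ge0$, the implicit function theorem gives a state corresponding to $\sigma_\tau$ of the form $y_\tau=\bar y+\tau z_\sigma+o(\tau)$ in $X$. Since $\widetilde J(y_\tau,\sigma_\tau)=(1-\tau)\widetilde J(y_\tau,\bar\sigma)+\tau\widetilde J(y_\tau,\sigma)$, we get

$$\widetilde J(y_\tau,\sigma_\tau)=\widetilde J(\bar y,\bar\sigma)+\tau\beta_\sigma+o(\tau),\qquad g(y_\tau)=(1-\tau)g(\bar y)+\tau\big(g_\sigma+o(1)\big),\tag{7.8}$$

where

$$\beta_\sigma=\widetilde J'_y(\bar y,\bar\sigma)z_\sigma+\langle\sigma-\bar\sigma,G\circ\bar y\rangle,\qquad g_\sigma=g(\bar y)+g'(\bar y)z_\sigma.$$

**Step 2.** *Separation.* The set $\{(\beta_\sigma,g_\sigma)\mid\sigma\in\overline V_{ad}\}$ is convex, being an affine image of $\overline V_{ad}$. It does not meet the open convex set $]-\infty,0[\,\times\operatorname{int}Z$. Otherwise, by (7.8), some $(y_\tau,\sigma_\tau)$ would be admissible and would cost less than $(\bar y,\bar\sigma)$.

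Since $Z$ is the closure of its interior, the Hahn–Banach theorem gives $(\bar\lambda,\bar\mu)\ne0$ with

$$\bar\lambda\beta_\sigma+\langle\bar\mu,g_\sigma\rangle\ge\bar\lambda\beta+\langle\bar\mu,z\rangle\qquad\text{for all }\sigma\in\overline V_{ad},\ \beta\le0,\ z\in Z.$$

Letting $\beta\to-\infty$ shows that $\bar\lambda\ge0$. The choice $\sigma=\bar\sigma$, $\beta=0$ gives (7.5). The choice $z=g(\bar y)$, $\beta=0$ gives

$$\langle\nu,z_\sigma\rangle+\bar\lambda\langle\sigma-\bar\sigma,G\circ\bar y\rangle\ge0,\qquad\text{where }\ \nu=\bar\lambda\widetilde J'_y(\bar y,\bar\sigma)+g'(\bar y)^*\bar\mu\in M(\overline Q).\tag{7.9}$$

If $\bar\lambda=0$ and (7.4) holds, the nonzero functional $\bar\mu$ attains its maximum over $Z$ at the interior point $g_{\tilde\sigma}$, which is impossible. In the regular case we may therefore normalize $\bar\lambda=1$.

**Step 3.** *The adjoint state.* Let $\bar\zeta$ be given by Lemma 7.1 for the measure $-\nu$. By the formula for $\widetilde J'_y$, it solves (7.6). Its trace is in $L^{\gamma'}(\Sigma)$, so $H\in Ca^p(\Sigma)$ by Lemma 4.1. By (7.3) and (4.2),

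$$\langle\nu,z_\sigma\rangle=\int_\Sigma\bar\zeta\,\big(\widetilde\Psi(\bar y,\sigma)-\widetilde\Psi(\bar y,\bar\sigma)\big)=\langle\sigma-\bar\sigma,\bar\zeta\,\Psi\circ\bar y\rangle.$$

Thus (7.9) reads $\langle\sigma-\bar\sigma,H\rangle\ge0$, which is the first equality in (7.7).

**Step 4.** *The pointwise infimum.* Set $h(s,t)=\inf_{w\in K_V(s,t)}H(s,t,w)$. Since $K_V$ is measurable with nonempty closed values, Castaing's representation theorem (see [11]) gives measurable functions $u_1,u_2,\dots$ whose values at $(s,t)$ form a dense subset of $K_V(s,t)$.

Fix $u_0\in V_{ad}$. At each point, let $v_n$ be the first minimizer of $H(s,t,\cdot)$ in the finite list formed by $u_0$ and those $u_k$, $1\le k\le n$, with $|u_k|\le n$. Then $v_n$ is measurable and $|v_n|\le|u_0|+n$, so $v_n\in V_{ad}$. Moreover, the integrable functions $H(\cdot,v_n)$ decrease to $h$.

We have $H(\cdot,v)\ge h$ for every $v\in V_{ad}$. Monotone convergence and the density of $i(V_{ad})$ therefore give

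$$\int_\Sigma h=\inf_{v\in V_{ad}}\int_\Sigma H(\cdot,v)=\inf_{\sigma\in\overline V_{ad}}\langle\sigma,H\rangle.$$

This is the second equality in (7.7).

Finally, suppose that $\bar\lambda=1$ and that **A8** holds. For almost every $(s,t)$, we have $H(s,t,w)\ge C_1|w|^p-c(s,t)(1+|w|^{p/\gamma})$ with $c(s,t)$ finite. The continuous function $H(s,t,\cdot)$ is thus coercive, and attains its infimum on the closed set $K_V(s,t)$. ∎

## 8. Final remarks

Two examples explain where our statements depart from the printed text of [2]. In both, $\Omega$ is a ball, $A=-\Delta$, $\Phi=0$ and $y_o=0$.

**The sign in the regularity condition.** Read literally, the definition in [2], Section 8.3, is (7.4) with $-z_{\tilde\sigma}$ in place of $z_{\tilde\sigma}$. The proof there uses the derivative of the state computed in [2], Theorem 8.3, which is our $z_\sigma$. So (7.4) is the intended condition.

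With the printed sign, one cannot always take $\bar\lambda=1$. Let

$$p=\gamma,\quad K_V=[0,1],\quad\Psi=-w,\quad F=L=0,\quad G=|w|^p+1-\min(1,|w|^{1/2}).$$

Let $Z=\{z\le0\}$, and let $g(y)$ be the constant function with value $\int_\Omega y(T)$. Then $g(y_\sigma)=\langle\sigma,w\rangle$. Admissibility forces $\langle\sigma,w\rangle=0$, hence $\langle\sigma,|w|^{1/2}\rangle=0$, so $(0,i(0))$ is optimal. The printed condition holds with $\tilde\sigma=i(1)$. But (7.7) with $\bar\lambda=1$, applied to the constant control $\varepsilon$, would give

$$|\Sigma|\,(\varepsilon^p-\sqrt\varepsilon)-\varepsilon\int_\Sigma\bar\zeta\ge0,$$

which fails for small $\varepsilon>0$.

**The exponent $j$.** In [2], **A8** requires $j<r$, where $r$ is not defined. This has no effect on Theorem 7.2, which allows any $j$. The existence proof in [2] uses $j<p$ and the bound $\|y_v\|_\infty\le C(1+\|v\|_{p,\Sigma})$. The a priori estimate gives this bound when $p\le\gamma$, and that case is covered by Theorem 6.3.

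The condition $j<\gamma$ in Theorem 6.3 cannot be replaced by $j\le\gamma$, even when $p>\gamma$. Take $K_V=\mathbb R$, $Z=X$, $g=\mathrm{Id}$, and

$$\Psi=-\kappa|w|^{p/\gamma},\qquad F=-|y|^\gamma,\qquad G=|w|^p,\qquad L=e^{-y^2}.$$

Choose $\kappa>0$ so that the supremum of $\|S_{0,0}(0,\kappa u,0)\|_{\gamma,Q}$, over $u\ge0$ with $\|u\|_{\gamma,\Sigma}\le1$, equals $1$. By Lemma 6.1 it is attained at some $u_*$ of norm $1$. Set $y_*=S_{0,0}(0,\kappa u_*,0)$.

Lemma 4.1 gives $\|y_\sigma\|_{\gamma,Q}^\gamma\le m(\sigma)$, so every relaxed control has positive cost. The control $(nu_*)^{\gamma/p}$ has cost $\int_\Omega\exp(-n^2y_*(T)^2)$. This tends to $0$, because $y_*(T)>0$ by the positivity of the Neumann heat kernel. Thus **A1**–**A8** hold with $j=\gamma$, and $(RP)$ has no solution.
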